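# The price of a common index in the single-index model with multiple-links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial with $K$ treatments, a single-index model with multiple-links (SIMML) summarizes the covariates by one linear combination shared by all treatments. We ask how much effect modification such a summary can retain when each treatment in fact has an index of its own. We define the *price of a common index* as the population ratio of the full effect to the part retained by the best common index, in the worst case over link functions. Let $\delta>0$ be the largest angle between the index of a reference treatment and the other indices. For Gaussian covariates and equal allocation, the price in interaction variance is $2r\log(1/\delta)+O(K)$, where $r\le K-1$ is an effective rank of the indices. The order $\log(1/\delta)$ is also exact for positive Lipschitz covariate densities on a ball. For Gaussian covariates, fixed $K$ and equal marginal means, the price in the gain from treatment decision rules has the same exact order, but it is at most $7(K-1)$ as soon as one link is monotone.

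*Keywords:* Single-index models; Treatment effect modifier; Model misspecification; Ridge functions

## 1. Introduction

A treatment effect modifier is easiest to use when it is a single number. Petkova et al. (2017) constructed such a composite variable in linear models. Park et al. (2020) introduced the SIMML, in which one index $\alpha^\top X$ is connected to the outcome by a nonparametric link for each treatment. They obtained it from the *$K$-index model*, which has a separate index $\beta_t^\top X$ for each treatment, by requiring the indices to coincide. A version aimed only at the interaction was developed by Park et al. (2021); see also Song et al. (2017) and Liang and Yu (2022). The $K$-index model remains in use as well, notably for bandits (Ma and Cai, 2025; Arya et al., 2026).

The theory of Park et al. (2020) allows misspecification, in which case the estimator converges to a projection. It does not say how much of the interaction a projection can contain when the $K$-index model is true, and we have not found this question in the literature. One might expect little loss when the $\beta_t$ are nearly parallel. But the treatment-specific means can then nearly cancel, and the interaction is what remains. For two Gaussian indices with correlation $\rho\ge0$, the better of the two may retain only a fraction $(1-\rho)/2$ of the interaction variance.

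The closest result we know is that of Eisenmann and Uschmajew (2023), who found the sharp ratio of spectral to Frobenius norm for rank-two tensors. In our terms, if $X$ is Gaussian, $K=2$, and both links are multiples of one Hermite polynomial, then some common index retains more than $1/e$ of the interaction variance, at any angle.

Here we allow arbitrary links and any number of treatments. We show that no bound free of the angle then exists, but that the loss is only logarithmic. For Gaussian covariates we find the leading constant for every configuration of indices. For Gaussian covariates and equal marginal means we also treat the value of treatment decision rules, where orthogonal expansions are not available. Our expansions of ridge functions follow Logan and Shepp (1975) and Donoho and Johnstone (1989), and the dyadic decompositions are in the usual Littlewood–Paley style. The near-cancellation behind our examples is the one that produces the extremal tensor of Eisenmann and Uschmajew.

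## 2. The price of a common index

Let $X\in\mathbb R^p$, $p\ge2$. Treatments $1,\dots,K$ are assigned at random with positive probabilities $\pi_t$, and $\pi_*=\min_t\pi_t$. Suppose that the mean outcomes are

$$m_t(X)=\mu(X)+f_t(\beta_t^\top X)\qquad(t=1,\dots,K),\tag{1}$$

with unit vectors $\beta_t$. Choose signs so that the angle $\delta_t$ between $\beta_1$ and $\beta_t$ lies in $[0,\pi/2]$, and assume $\delta=\max_t\delta_t>0$.

For a unit vector $\alpha$, let $P_\alpha$ denote conditional expectation given $\alpha^\top X$. The SIMML with index $\alpha$ has mean outcomes $P_\alpha m_t$. With $\bar m=\sum_t\pi_tm_t$, the full and retained *interaction variances* are

$$I^*=\sum_t\pi_t\operatorname{Var}(m_t-\bar m),\qquad I(\alpha)=\sum_t\pi_t\operatorname{Var}\{P_\alpha(m_t-\bar m)\}.$$

The population criterion of Park et al. (2021) is a constant minus $I(\alpha)$, so their method targets the maximizer of $I(\alpha)$.

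When the marginal means $\mathbb Em_t$ are equal, all rules that ignore $X$ have the same value. The *gains* of the optimal rule, and of the best rule based on $\alpha^\top X$, are then

$$G^*=\mathbb E\max_tm_t-\mathbb Em_1,\qquad G(\alpha)=\mathbb E\max_tP_\alpha m_t-\mathbb Em_1.$$

For fixed $\beta_1,\dots,\beta_K$, define the two prices

$$\Lambda_I=\sup_{f_1,\dots,f_K}\frac{I^*}{\sup_\alpha I(\alpha)},\qquad \Lambda_G=\sup_{f_1,\dots,f_K}\frac{G^*}{\sup_\alpha G(\alpha)}.\tag{2}$$

The first supremum is over square-integrable links with $I^*>0$. The second is over integrable links with equal means and $G^*>0$. The main effect $\mu$ cancels from all these quantities, so we set $\mu=0$.

For $\delta<\pi/2$, write $\beta_t/\cos\delta_t=\beta_1+\gamma_t$, so that $\gamma_t\perp\beta_1$. Put $\bar\gamma=\sum_t\pi_t\gamma_t$ and

$$\Gamma=\sum_t\pi_t(\gamma_t-\bar\gamma)(\gamma_t-\bar\gamma)^\top,\qquad r=\frac{\operatorname{tr}\Gamma}{\lambda_{\max}(\Gamma)}\in[1,K-1].$$

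This effective rank is the ratio in (2) for the linear means $m_t=(\beta_1+\gamma_t)^\top X$. For $\delta=\pi/2$, set $r=1$.

## 3. Theory

We consider two alternative covariate distributions.

**Assumption 1.** $X\sim\mathcal N(0,I_p)$.

**Assumption 2.** $X$ is supported on the closed unit ball, where it has a strictly positive Lipschitz density.

Any nonsingular Gaussian law reduces to Assumption 1 by standardization, and $\cos\delta_t$ is then the correlation between two indices. Up to scale, Assumption 2 is implied by Assumption 3 of Park et al. (2020). The positive constants $c$ and $C$ may change from line to line. They are absolute, except in Theorem 3 and its proof.

**Theorem 1** (*Interaction variance*). *Under Assumption 1:*

*(a) For all indices and allocation probabilities,*

$$2r\log(1/\delta)-3r\le\Lambda_I\le2r\log(1/\delta)+C/\pi_*.$$

*The lower bound holds even for polynomial links.*

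*(b) If $K=2$ and $\rho=\cos\delta$, then*

$$\Lambda_I\le2+\frac{1+\rho}{2}\log\frac{1+\rho}{1-\rho}.$$

Thus the price diverges as the indices approach one another, although a common index loses nothing when they coincide. A large loss requires an interaction that is very small relative to the slopes of the links.

**Corollary 1.** *Under Assumption 1, suppose that the links are absolutely continuous, $S=\sum_t\pi_t\mathbb Ef_t'(\beta_t^\top X)^2<\infty$, and $I^*>0$. Then, whatever the indices,*

$$\frac{I^*}{\sup_\alpha I(\alpha)}\le(K-1)\log\frac S{I^*}+\frac C{\pi_*}.$$

**Theorem 2** (*Gain from decision rules*). *Under Assumption 1:*

*(a) $c\log(2/\delta)\le\Lambda_G\le C(K-1)\log(2/\delta)$. The lower bound is achieved, for every $\delta$, by giving all treatments the link $\log|u|$.*

*(b) If the links are integrable with equal means, and at least one is monotone, then $G^*\le7(K-1)\sup_\alpha G(\alpha)$.*

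*(c) For orthogonal indices, there are monotone links with equal means and $G^*/\sup_\alpha G(\alpha)\ge cK/\sqrt{\log K}$.*

Monotonicity in one arm, such as placebo, therefore removes the logarithm from the gain, while a shared link with a single turning point produces it in full.

**Theorem 3** (*Bounded covariates*). *Under Assumption 2, $c\log(2/\delta)\le\Lambda_I\le C\log(2/\delta)$, with constants depending only on the covariate law and the allocation probabilities.*

The proofs are in Appendices A and B.

## 4. Illustrations

The examples in this section have $K=2$ and Gaussian covariates.

### 4.1. Size of the guarantee

**Table 1.** Guaranteed fraction of the interaction variance. The first row is Theorem 1(b), rounded down. The second is $(1-\rho)/2$, which is exact in the worst case (Section B.1).

| Correlation $\rho$ of the indices | 0 | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|
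| Best common index | 0.50 | 0.35 | 0.20 | 0.13 | 0.10 |
| Better of $\beta_1$ and $\beta_2$ | 0.50 | 0.25 | 0.05 | 0.005 | 0.0005 |

### 4.2. The fitting criterion matters

The guarantees concern an index chosen to maximize $I(\alpha)$ or $G(\alpha)$. They fail for the unconstrained least squares index of Park et al. (2020). Take equal allocation, $f_1(u)=f_2(u)=u$ and $0<\rho<1$. That index maximizes $(\alpha^\top\beta_1)^2+(\alpha^\top\beta_2)^2$, so it is proportional to $\beta_1+\beta_2$, and its two links coincide. It retains nothing, whereas $\alpha\propto\beta_1-\beta_2$ retains everything.

### 4.3. Unequal marginal means

Without equal means, the proof of Theorem 2 gives the same upper bounds for the gain over a fair coin toss, which is $\frac12\mathbb E|m_1-m_2|$.

No such bound holds for the gain over the better fixed treatment. Take $m_1=b+\cos(\beta_1^\top X)$ and $m_2=\cos(\beta_2^\top X)$, with $b=1+\exp\{-\frac12\sin^2(\delta/2)\}<2$. Projection at angle $\theta$ multiplies the amplitude of a cosine by $\exp(-\frac12\sin^2\theta)$. Hence $P_\alpha m_1\ge P_\alpha m_2$ for every $\alpha$, although $m_2>m_1$ with positive probability.

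## 5. Discussion

The logarithm has a simple source. When two nearly parallel Gaussian ridge functions almost cancel, the degree-$k$ part of their difference is best seen from an angle of about $k^{-1/2}$, for $k$ up to $\delta^{-2}$. One index serves only a bounded number of these dyadic scales, and there are about $\log(1/\delta)$ of them.

Our results concern approximation in the population and do not include estimation error. We have not determined the leading constant of $\Lambda_G$, its exact joint dependence on $K$ and $\delta$, or its order under Assumption 2.

## Appendix A. An inequality for Gaussian projections

Let $U,Z$ be independent standard normal variables with density $\phi$. Put $\|h\|_1=\mathbb E|h(U)|$ and

$$Q_\theta h(u)=\mathbb Eh(u\cos\theta+Z\sin\theta),\qquad \omega(h,\theta)=\mathbb E|h(U)-h(U\cos\theta+Z\sin\theta)|.$$

Under Assumption 1, $P_\alpha h(\beta^\top X)=(Q_\theta h)(\alpha^\top X)$ when $\alpha^\top\beta=\cos\theta$. For $|\theta|<\pi/2$ we have $Q_\theta=e^{\zeta(\theta)L}$, where $\zeta(\theta)=-\log\cos\theta$ and $Lh=h''-uh'$ generates the Ornstein–Uhlenbeck semigroup. These operators are commuting $L^1$ contractions. In particular, $\|Q_\theta h\|_1$ is nonincreasing on $[0,\pi/2]$.

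**Lemma 1.** *Let $0<\delta\le\pi/2$ and $\|f\|_1<\infty$. If $\|Q_{\theta+\delta}f-Q_\theta f\|_1\le N$ for all real $\theta$, then $\omega(f,\delta)\le CN\log(2/\delta)$.*

**Proof.** By $L^1$ approximation, we may take $f$ to be a polynomial with mean zero. Then $Q_{\pi/2}f=0$, so $\|Q_\theta f\|_1\le N$ on $[\pi/2-\delta,\pi/2]$. Taking steps of length $\delta$ gives

$$\|Q_\theta f\|_1\le\{1+(\pi/2-\theta)/\delta\}N\qquad(0\le\theta\le\pi/2).\tag{A.1}$$

Since $\omega(f,\delta)\le2\|f\|_1$, this settles the case $\delta\ge1/10$. Assume $\delta<1/10$.

*Step 1: smoothing at dyadic scales.* Let $J$ be the largest integer with $2^J\delta^2\le1/2$. For $0\le j\le J$, set

$$\theta_j=\arctan\{(2^j-1)\delta\},\qquad\epsilon_j=\zeta(\theta_j+\delta)-\zeta(\theta_j)=-\log(1-x_j),$$

where $x_j=1-\cos\delta+\tan\theta_j\sin\delta\in[2^j\delta^2/4,\,2^j\delta^2]$. Thus

$$2^j\delta^2/4\le\epsilon_j\le2^{j+1}\delta^2,\qquad\tan(\theta_j+\delta)\le2^{j+1}\delta.\tag{A.2}$$

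Define $M_j=\epsilon_j^{-1}\int_0^{\epsilon_j}e^{sL}ds$ and

$$F_j=Q_{\theta_j}M_j\cdots M_0f,\qquad v_j(u)=(F_j'\phi)(u\cos\theta_j).$$

Since $(h'\phi)'=(Lh)\phi$ and $LQ_{\theta_j}M_j=(Q_{\theta_j+\delta}-Q_{\theta_j})/\epsilon_j$,

$$\int|v_j'|=\|LF_j\|_1\le N/\epsilon_j.\tag{A.3}$$

*Step 2: consecutive scales.* Introduce the norm $[v]_\eta=\int|v(u)|\min(\eta,1/|u|)\,du$. Integrating $v'$ along a translation and a dilation gives, for $s\ge0$,

$$[v(e^s\cdot+z)-v]_\eta\le(\eta|z|+s)\int|v'|.\tag{A.4}$$

Here the weight is bounded by $\eta$ for the translation and by $1/|u|$ for the dilation.

The identity $(e^{sL}h)'=e^{-s}e^{sL}h'$ and reversibility of the semigroup give

$$\{(e^{sL}h)'\phi\}(u)=\mathbb E(h'\phi)\big(e^su+\sqrt{e^{2s}-1}\,Z\big).$$

Now $F_{j+1}$ is the average over $s\in[0,\epsilon_{j+1}]$ of $e^{\{s+\zeta(\theta_{j+1})-\zeta(\theta_j)\}L}F_j$. So $v_{j+1}(u)$ is the average of $\mathbb Ev_j(e^su+\kappa_sZ)$, where

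$$\kappa_s^2=e^{2s}\sec^2\theta_{j+1}-\sec^2\theta_j\le\tan^2(\theta_{j+1}+\delta).$$

By (A.2)–(A.4),

$$[v_{j+1}-v_j]_\delta\le\{\delta\tan(\theta_{j+1}+\delta)+\epsilon_{j+1}\}N/\epsilon_j\le32N.$$

*Step 3: the coarsest scale.* We have $1/(8\delta)\le\tan\theta_J\le1/(2\delta)$. Hence $\|F_J\|_1\le9N$ by (A.1), and $\delta\sec\theta_J\le1$. Put $w=F_J'\phi$. A change of variable gives $[v_J]_\delta=[w]_{\delta\sec\theta_J}\le[w]_1$. By (A.3) and (A.4), $[w-w*\phi]_1\le16N$. Integration by parts gives

$$(w*\phi)(u)=\int F_J(y)\phi(y)\phi(u-y)(2y-u)\,dy.$$

As $|2y-u|\min(1,1/|u|)\le1+2|u-y|$, we get $[w*\phi]_1\le3\|F_J\|_1$. Therefore $[v_J]_\delta\le43N$, and Step 2 gives $[v_0]_\delta\le(32J+43)N$.

*Step 4: the finest scale.* For $0\le s\le\epsilon_0=\zeta(\delta)$, choose $\theta\in[0,\delta/2]$ with $\zeta(\delta-\theta)-\zeta(\theta)=s$. The hypothesis at $-\theta$ says that $\|Q_\theta(e^{sL}-1)f\|_1\le N$. The same bound then holds with $Q_\delta$ in place of $Q_\theta$. From

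$$(e^{sL}-1)f=Q_\delta(e^{sL}-1)f+(e^{sL}-1)(f-Q_\delta f)$$

we obtain $\|(e^{sL}-1)f\|_1\le3N$, and so $\|F_0-f\|_1\le3N$.

The probability that a level $y$ lies between $U$ and $U\cos\delta+Z\sin\delta$ is at most $2\phi(y)/|y|$, by the normal tail bound. It is also at most the expected number of crossings of $y$ by $U\cos\theta+Z\sin\theta$ on $[0,\delta]$, which is $(\delta/\pi)e^{-y^2/2}\le\delta\phi(y)$. Integrating against $|F_0'(y)|$ gives $\omega(F_0,\delta)\le2[v_0]_\delta$. Thus $\omega(f,\delta)\le(64J+92)N$, and $J\le2\log_2(1/\delta)$. □

## Appendix B. Proof

For scalars or vectors $x_t$, write $\operatorname{var}(x_t)=\sum_{s<t}\pi_s\pi_t|x_s-x_t|^2$ for their variance over treatments. We use repeatedly that

$$|x_t-x_1|^2\le2\operatorname{var}(x_s)/\pi_*.\tag{B.1}$$

### B.1. Proof of Theorem 1

Up to constants, $f_t=\sum_{k\ge1}a_{tk}H_k$ in orthonormal Hermite polynomials. Since $Q_\theta H_k=(\cos\theta)^kH_k$,

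$$I^*=\sum_kI_k,\quad I_k=\operatorname{var}(a_{tk}\beta_t^{\otimes k}),\qquad I(\alpha)=\sum_k\operatorname{var}\{a_{tk}(\alpha^\top\beta_t)^k\}.$$

Put $N=\sup_\alpha I(\alpha)$, $\Delta=\tan\delta$, $\lambda=\lambda_{\max}(\Gamma)$ and $A_{tk}=a_{tk}\cos^k\delta_t$.

**Upper bound in (a).** Let $x_0=4\Delta$ and $k_0=\lfloor x_0^{-2}\rfloor$, with $k_0=0$ if $\delta=\pi/2$.

*High degrees.* Apply (B.1) at $\alpha=\beta_1$ and at $\alpha=\beta_t$, and add. With $q_k=\cos^k\delta_t$,

$$\sum_k\{(1+q_k)^2(a_{1k}-a_{tk})^2+(1-q_k)^2(a_{1k}+a_{tk})^2\}\le8N/\pi_*.$$

This bounds $\sum_k(a_{1k}-a_{tk})^2$ for every $t$. If $\delta_t=\delta$ and $k>k_0$, then $q_k\le(1+k\Delta^2)^{-1/2}\le(16/17)^{1/2}$, so it also bounds $\sum_{k>k_0}(a_{1k}+a_{tk})^2$ for that $t$. Hence $\sum_{k>k_0}a_{sk}^2\le CN/\pi_*$ for every $s$, and

$$\sum_{k>k_0}I_k\le CN/\pi_*.\tag{B.2}$$

If $k_0=0$ we are done, because $2r\log(1/\delta)\ge-r\ge-1/\pi_*$. So assume $x_0\le1$.

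*Size of the low degrees.* Let $\bar A_k=\sum_t\pi_tA_{tk}$, $B_k=k\bar A_k^2$ and $s_k^2=\operatorname{var}(A_{tk})$. Note that $\sum_ks_k^2=I(\beta_1)\le N$.

Fix $k\le k_0$ and put $R(\gamma)=(\beta_1+\gamma)^{\otimes k}-\beta_1^{\otimes k}$ for $\gamma\perp\beta_1$, $|\gamma|\le\Delta$. Then $R(\gamma)\perp\beta_1^{\otimes k}$ and $|R(\gamma)|^2\le(1+\Delta^2)^k-1\le2k\Delta^2$. The squared Lipschitz constant of $R$ is at most

$$k(1+\Delta^2)^{k-1}+k(k-1)(1+\Delta^2)^{k-2}\Delta^2\le k(1+5k\Delta^2).$$

Since $I_k=s_k^2+\operatorname{var}\{A_{tk}R(\gamma_t)\}$, the triangle and Cauchy–Schwarz inequalities give

$$I_k\le s_k^2+(1+2k\Delta^2)\big[\bar A_k^2\operatorname{var}\{R(\gamma_t)\}+s_k^2\big]\le4s_k^2+(1+17k\Delta^2)B_k\operatorname{tr}\Gamma.\tag{B.3}$$

*Projections of the low degrees.* Let $v\perp\beta_1$ be a leading unit eigenvector of $\Gamma$, and let $y_t=v^\top\gamma_t$. For $x\in[x_0,1]$, consider $\alpha_\pm=\sqrt{1-x^2}\,\beta_1\pm xv$ and

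$$o_k(y)=\tfrac12\big\{(\sqrt{1-x^2}+xy)^k-(\sqrt{1-x^2}-xy)^k\big\}.$$

By convexity, $\sum_k\operatorname{var}\{A_{tk}o_k(y_t)\}\le\frac12\{I(\alpha_+)+I(\alpha_-)\}\le N$. The binomial expansion shows that $o_k'(y)\ge o_k'(0)\ge0$, so

$$\operatorname{var}\{o_k(y_t)\}\ge\lambda k^2x^2(1-x^2)^{k-1}.$$

Also $\sqrt{1-x^2}+x\Delta\le1-x^2/4$, so $|o_k(y_t)|\le kx\Delta(1-x^2/4)^{k-1}\le x_0/x$. Replacing $A_{tk}$ by $\bar A_k$ and using Minkowski's inequality, we obtain

$$\lambda\sum_kB_k\,kx^2(1-x^2)^{k-1}\le(1+x_0/x)^2N.\tag{B.4}$$

Integrating (B.4) against $2\,dx/x$ over $[x_0,1]$ gives

$$\lambda\sum_kB_k(1-x_0^2)^k\le\{2\log(1/x_0)+5\}N.$$

For $k\le k_0$ we have $(1-x_0^2)^{k-1}\ge1/e$, so (B.4) at $x=x_0$ gives $\lambda\sum_{k\le k_0}B_kkx_0^2\le4eN$. Finally, $1+17k\Delta^2\le(1-x_0^2)^k+3kx_0^2$. Summing (B.3) therefore yields

$$\sum_{k\le k_0}I_k\le4N+r\{2\log(1/x_0)+5+12e\}N.$$

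Together with (B.2), $x_0\ge\delta$ and $r\le1/\pi_*$, this proves the upper bound.

**Lower bound in (a).** We may assume $\delta<\pi/2$. Put $\eta=\sin\delta$ and

$$F(z)=(\eta+\sqrt{1-z})^{-2}=\sum_{k\ge1}u_kz^{k-1}.$$

The $u_k$ are nonnegative, because $1-\sqrt{1-z}$ has nonnegative Taylor coefficients. For all $t$, take $A_{tk}=A_k=k^{-1}u_k^{1/2}\cos^{k-1}\delta$ when $k\le n$, and $A_{tk}=0$ otherwise.

Up to sign, any $\alpha$ equals $\beta_1\cos\theta+v\sin\theta$ with $\theta\in[0,\pi/2]$ and a unit vector $v\perp\beta_1$. On $[-\Delta,\Delta]$, the map $y\mapsto(\cos\theta+y\sin\theta)^k$ has Lipschitz constant at most $k\sin\theta\{\cos(\theta-\delta)/\cos\delta\}^{k-1}$. As $\operatorname{var}(v^\top\gamma_t)\le\lambda$,

$$I(\alpha)\le\lambda\sin^2\theta\,F\{\cos^2(\theta-\delta)\}=\frac{\lambda\sin^2\theta}{\{\sin\delta+|\sin(\theta-\delta)|\}^2}\le\lambda.$$

The part of $(\beta_1+\gamma_t)^{\otimes k}$ that is linear in $\gamma_t$ lies in a subspace orthogonal to the other parts. Hence $I_k\ge kA_k^2\operatorname{tr}\Gamma$, and

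$$\lim_{n\to\infty}\frac{I^*}{\operatorname{tr}\Gamma}\ge\int_0^{\cos^2\delta}F(z)\,dz=\int_\eta^1\frac{2y\,dy}{(y+\eta)^2}\ge2\log\frac1{2\eta}-1\ge2\log\frac1\delta-3.$$

**Part (b).** Put $\tau=m_1-m_2$, $d_k=(a_{1k}-a_{2k})/2$ and $e_k=(a_{1k}+a_{2k})/2$. Now let $N=\sup_\alpha\operatorname{Var}(P_\alpha\tau)$. We have

$$\operatorname{Var}\tau=\sum_k\{2(1+\rho^k)d_k^2+2(1-\rho^k)e_k^2\}.$$

Let $\varphi=\delta/2$ and $c_\pm=\sqrt{1-s}\cos\varphi\pm\sqrt s\sin\varphi$. Average $\operatorname{Var}(P_\alpha\tau)$ over the two directions in the plane of $\beta_1,\beta_2$ at angle $\arcsin\sqrt s$ from their bisector. The cross terms cancel, leaving

$$\Psi(s):=\sum_k\{d_k^2(c_+^k+c_-^k)^2+e_k^2(c_+^k-c_-^k)^2\}\le N.$$

At $s=\sin^2\varphi$ the directions are $\beta_1$ and $\beta_2$, and $(c_+,c_-)=(1,\rho)$. In particular $\Psi(\sin^2\varphi)\ge\frac12(1-\rho)\operatorname{Var}\tau$, with equality for identical linear links. This gives the second row of Table 1.

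The binomial theorem gives $c_+^k-c_-^k\ge2k\sqrt s\sin\varphi\,(\sqrt{1-s}\cos\varphi)^{k-1}$. Therefore

$$\cos^2\varphi\int_{\tan^2\varphi}^1(c_+^k-c_-^k)^2\frac{ds}s\ge2k(1-\rho)\rho^k\ge2(1-\rho^k)\rho^k.$$

Comparing the coefficients of $d_k^2$ and $e_k^2$,

$$\operatorname{Var}\tau\le2\Psi(\sin^2\varphi)+\cos^2\varphi\int_{\tan^2\varphi}^1\Psi(s)\frac{ds}s\le\{2+\cos^2\varphi\,\log\cot^2\varphi\}N.$$

This is the stated bound. □

### B.2. Proof of Corollary 1

We have $S=\sum_{t,k}\pi_tka_{tk}^2\ge I^*$, and

$$I^*-I(\beta_1)\le\sum_t\pi_t\mathbb E(m_t-P_{\beta_1}m_t)^2=\sum_{t,k}\pi_ta_{tk}^2(1-\cos^{2k}\delta_t)\le\delta^2S.$$

If $\delta^2S\le I^*/2$, the ratio is at most 2. Otherwise $2\log(1/\delta)\le\log(2S/I^*)$, and Theorem 1(a) applies. □

### B.3. Proof of Theorem 2

**Upper bound in (a).** Let $N=\max_t\sup_\alpha\mathbb E|P_\alpha(m_t-m_1)|$. Equal means give $N\le2\sup_\alpha G(\alpha)$. Rotating $\alpha$ in a plane containing $\beta_1$ and $\beta_t$ gives

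$$\|Q_\theta f_1-Q_{\theta-\delta_t}f_t\|_1\le N\qquad(\theta\in\mathbb R).$$

Put $d=f_1-f_t$. The choice $\theta=\delta_t/2$ gives $\|Q_{\delta_t}d\|_1\le\|Q_{\delta_t/2}d\|_1\le N$. Adding the choices $\theta=0$ and $\theta=\delta_t$ gives $\|d+Q_{\delta_t}d\|_1\le2N$. Thus $\|d\|_1\le3N$, and

$$\|Q_\theta f_1-Q_{\theta-\delta_t}f_1\|_1\le4N,\qquad\mathbb E|m_t-m_1|\le3N+\omega(f_1,\delta_t).\tag{B.5}$$

The function $\omega(f_1,\cdot)$ is nondecreasing on $[0,\pi/2]$. Indeed, $\omega(f_1,\theta)=\int\omega(1\{f_1>y\},\theta)\,dy$, and for an indicator with Hermite coefficients $b_k$ the integrand is $2\sum_kb_k^2(1-\cos^k\theta)$. Lemma 1, applied with an arm for which $\delta_t=\delta$, therefore gives $\mathbb E|m_t-m_1|\le CN\log(2/\delta)$ for every $t$. The bound follows from

$$G^*\le\sum_{t\ge2}\mathbb E(m_t-m_1)_+=\tfrac12\sum_{t\ge2}\mathbb E|m_t-m_1|.\tag{B.6}$$

**Lower bound in (a).** Let every link be $f(u)=\log|u|$. Put $\ell(y)=\mathbb E\log|y+Z|$ and $D(y)=\ell'(y)=\mathrm{p.v.}\int\phi(x-y)\,dx/x$. Then $D$ is odd and $D'=1-yD$, so $D(y)=e^{-y^2/2}\int_0^ye^{x^2/2}dx$.

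For $y>0$ we have $0<D\le y$. At a critical point, $D''=-D<0$, so $D$ is unimodal on $(0,\infty)$. While it increases, $D\le\min(y,1/y)\le1$. Hence $\sup|D|\le1$ and $\int|D'|\le4$.

For $u\ne0$, $Q_\theta f(u)$ is continuous in $\theta\in[0,\pi]$. In the interior it equals $\log\sin\theta+\ell(u\cot\theta)$, so

$$\partial_\theta Q_\theta f(u)=\cot\theta\,D'(u\cot\theta)-uD(u\cot\theta).$$

Thus $\|\partial_\theta Q_\theta f\|_1\le4\phi(0)+\mathbb E|U|<5/2$. The angles $\theta_t$ between $\alpha$ and $\beta_t$ all lie within $\delta$ of $\theta_1$. Therefore

$$G(\alpha)\le\int_{[\theta_1-\delta,\theta_1+\delta]\cap[0,\pi]}\|\partial_\theta Q_\theta f\|_1\,d\theta\le5\delta.$$

If $\delta_t=\delta$, the ratio $\beta_t^\top X/\beta_1^\top X$ is Cauchy with location $\cos\delta$ and scale $\sin\delta$. Hence

$$G^*\ge\mathbb E(m_t-m_1)_+=\frac1\pi\int_0^\infty\arctan\frac{\sin\delta}{\sinh x}\,dx\ge c\int_0^1\min(1,\delta/x)\,dx\ge c\,\delta\log(2/\delta).$$

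**Part (b).** Relabel the treatments, and choose signs again, so that $f_1$ is monotone. If $\delta_t>0$, take $\alpha\propto\beta_1-\beta_t$. By monotonicity and (B.5),

$$\omega(f_1,\delta_t)=\big|\mathbb E[\{f_1(\beta_1^\top X)-f_1(\beta_t^\top X)\}\operatorname{sign}(\alpha^\top X)]\big|\le4N.$$

So $\mathbb E|m_t-m_1|\le7N$ for all $t$, and (B.6) gives the claim.

**Part (c).** Take $f_t(u)=1\{u>z\}$, where $\mathbb P(U>z)=1/K$, so that $0\le z\le\sqrt{2\log K}$. Then $G^*=1-(1-1/K)^K-1/K\ge1/4$.

Put $b_t=\alpha^\top\beta_t=\cos\theta_t$. At most three arms have $|b_t|>1/2$, and they contribute at most $3/K$ to $\mathbb E\max_tP_\alpha m_t$. For every other arm,

$$\phi(u)Q_{\theta_t}f_t(u)=\int_z^\infty\frac{\phi(y)}{\sqrt{1-b_t^2}}\,\phi\Big(\frac{u-b_ty}{\sqrt{1-b_t^2}}\Big)dy\le2\int_z^\infty\phi(y)\,\phi\{(|u|-y/2)_+\}\,dy.$$

The right side does not depend on $t$. Its integral in $u$ is at most $2\int_z^\infty(1+y)\phi(y)\,dy\le C(1+z)/K$. Hence $G(\alpha)\le C\sqrt{\log K}/K$. □

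### B.4. Proof of Theorem 3

**Upper bound.** Let $\|\cdot\|_0$ be the $L^2$ norm under the uniform law on the ball, which is equivalent to the $L^2$ norm under the law of $X$. For a link $h$, write $\|h\|_0$ for the norm of $h(\alpha^\top x)$, which does not depend on $\alpha$.

Let $C_k$ be the Gegenbauer polynomials with parameter $p/2$, normalized in this norm. The uniform law on the ball is a projection of the uniform law on the sphere in $\mathbb R^{p+2}$. By the Funk–Hecke formula, $C_k(\alpha^\top x)$ and $C_l(\beta^\top x)$ are therefore orthogonal for $k\ne l$. For $k=l$ and $\alpha^\top\beta=\cos\theta$, their inner product is $q_k(\theta)=C_k(\cos\theta)/C_k(1)$. We claim that

$$1+q_k(\theta)\ge c,\qquad1-q_k(\theta)\ge c\min(1,k\theta)^2\qquad(0\le\theta\le\pi/2).\tag{B.7}$$

This is trivial for $k=0$. For $k\ge1$ we use Bernstein's inequality: a trigonometric polynomial $g$ of degree $k$ satisfies $\sup|g'|\le k\sup|g|$. It gives $|q_k''|\le k^2$, so $q_k\ge1/2$ on $[0,1/k]$. With $\nu=k(k+p)$, the Gegenbauer equation is $(q_k'\sin^p\theta)'=-\nu q_k\sin^p\theta$. Hence $-q_k'\ge c\nu\theta$ on that interval. Moreover,

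$$(q_k^2+q_k'^2/\nu)'=-2p\cot\theta\,q_k'^2/\nu\le0\quad\text{on }(0,\pi/2].$$

Integration gives $1-q_k^2\ge c\min(1,k\theta)^2$, and (B.7) follows.

Center each $m_t$ under the law of $X$. Put $\tau_t=m_t-m_1$ and $f_t=\sum_{k\ge0}a_{tk}C_k$. By (B.1),

$$\sum_k\big[\{1+q_k(\delta_t)\}(a_{tk}-a_{1k})^2+\{1-q_k(\delta_t)\}(a_{tk}+a_{1k})^2\big]=2\|\tau_t\|_0^2\le CI^*.$$

Let $J\ge0$ be the least integer with $2^J\delta\ge1$. Let $h_j$ be the part of $f_1$ with degrees in $[2^j,2^{j+1})$ for $j<J$, and let $h_J$ be the part with degrees at least $2^J$. Using (B.7) for arm $t$ and for an arm at angle $\delta$,

$$\|f_t-f_1\|_0^2+\sum_{j<J}(2^j\delta)^2\|h_j\|_0^2+\|h_J\|_0^2\le CI^*.\tag{B.8}$$

With $N=\sup_\alpha I(\alpha)$, every $h$ and $\alpha$ satisfy $|\mathbb E\tau_th(\alpha^\top X)|\le C\sqrt N\|h\|_0$. As $\alpha$ runs along a great circle, $\mathbb E\tau_th_j(\alpha^\top X)$ is, for $j<J$, a trigonometric polynomial of degree below $2^{j+1}$. Bernstein's inequality gives

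$$|\mathbb E\tau_t\{h_j(\beta_t^\top X)-h_j(\beta_1^\top X)\}|\le C\sqrt N\,2^j\delta\|h_j\|_0.$$

Now multiply the identity

$$\tau_t=(f_t-f_1)(\beta_t^\top X)+\sum_{j=0}^J\{h_j(\beta_t^\top X)-h_j(\beta_1^\top X)\}$$

by $\tau_t$ and take expectations. By Cauchy–Schwarz and (B.8), $\mathbb E\tau_t^2\le C\sqrt{N(J+1)I^*}$. Since $I^*\le\sum_t\pi_t\mathbb E\tau_t^2$, we conclude that $I^*\le C(J+1)N$.

**Lower bound.** Since $\Lambda_I\ge1$, we may assume that $\Delta=\tan\delta$ is small. Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$. Put $U=\beta_1^\top X$ and $W_t=\gamma_t^\top\{X-\mathbb E(X\mid U=0)\}$. Then $|W_t|\le2\Delta$, and $U+W_t$ is an affine function of $\beta_t^\top X$.

Fix a nonzero smooth function $\psi$ supported in $(1,2)$, and set

$$m_t=\sum_bb^{1/2}\psi\{(U+W_t)/b\},$$

where $b$ runs over the powers of 2 in $[\Delta,1/4]$. By Taylor's theorem,

$$m_t-m_1=\sum_bY_{tb}+R_t,\qquad Y_{tb}=b^{-1/2}W_t\psi'(U/b).$$

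The remainder at scale $b$ is supported on $|U|\le4b$, so $\|R_t\|\le C\sum_b\Delta^2/b\le C\Delta$. For fixed $t$, the $Y_{tb}$ have disjoint supports. If $\delta_t=\delta$, each has squared norm at least $c\Delta^2$. For that arm, and small $\delta$,

$$\|m_t-m_1\|^2\ge c\Delta^2\log(1/\Delta).\tag{B.9}$$

Let $\alpha$ make an angle $\theta\le\pi/2$ with $\beta_1$, and put $A=\alpha^\top X$.

Suppose first that $\theta\le b$. Since $|A-U|\le\theta$, replacing $U$ by $A$ in $\psi'(U/b)$ changes $Y_{tb}$ by at most $C\Delta\theta/b$ in norm. Under Assumption 2, $\mathbb E(X\mid\alpha^\top X=y)$ is Lipschitz in $(\alpha,y)$ for $|y|\le1/2$, as one sees by rotating and rescaling the slices of the ball. Thus $|\mathbb E(W_t\mid A=y)|\le C\Delta(|y|+\theta)$ there, and

$$\|P_\alpha Y_{tb}\|\le C\Delta(\theta/b+b).$$

Suppose next that $\theta>b$. We can write $U=A\cos\theta+\xi\sqrt{1-A^2}\sin\theta$, where $\xi$ has a bounded conditional density given $A$. So $h(A)=\mathbb P(|U|\le2b\mid A)$ is at most $C(b/\theta)(1-|X|^2)^{-1/2}$. The last factor has bounded integral over the slices $U=u$, $|u|\le1/2$. Hence $\mathbb Eh(A)^2=\mathbb E[h(A)1\{|U|\le2b\}]\le Cb^2/\theta$, and

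$$\|P_\alpha Y_{tb}\|\le C\Delta(b/\theta)^{1/2}.$$

Summing over $b$ gives $\|P_\alpha(m_t-m_1)\|\le C\Delta$ for all $\alpha$ and $t$. Thus $\sup_\alpha I(\alpha)\le C\Delta^2$ and $|\mathbb E(m_t-m_1)|\le C\Delta$. By (B.1) and (B.9), $I^*\ge c\Delta^2\log(1/\Delta)$ for small $\delta$. □
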